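# Comparing Hidden Markov Models over an Infinite Horizon using Belief Forgetting and Covering

Claude

*Autonomous unpublished manuscript*

## Abstract

The total variation distance between two hidden Markov models (HMMs) measures how well they can be told apart from one unbounded trajectory. This distance is known to be approximable, but without a bound on the cost, and Kiefer (2018) asked whether polynomial space suffices. We show that it does. The proof rests on a forgetting theorem that needs no mixing, positivity or observability assumption. In every finite HMM, predictions started from different priors merge exponentially fast, with a time constant at most singly exponential in the description length $L$. Combined with a covering of the belief space, this gives a deterministic algorithm with additive error $\varepsilon$ and running time $(L/\varepsilon)^{O(d^2)}$ for $d$ hidden states. Any nontrivial constant accuracy is NP-hard, and W[1]-hard in $d$. The forgetting theorem also gives exponential convergence of window predictors and of entropy-rate estimates for all finite HMMs. Finally, we answer a second question of Kiefer by proving that it is undecidable whether the distance is at least a given rational number.

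## 1 INTRODUCTION

Comparing two sequence models is a basic problem in learning theory. The total variation (TV) distance is a natural measure, since it determines the error of the best test between the models. In this paper we consider hidden Markov models (HMMs) that are observed without a time limit. The distance is then a supremum over all events of an infinite sequence.

Although efficient approximation schemes exist for several models of bounded length (Feng et al., 2024, 2026; Fu, 2026; Bhattacharyya et al., 2026), they process the sequence one coordinate at a time. An infinite horizon raises two further difficulties. First, one must know where to stop. Chen and Kiefer (2014) gave converging upper and lower bounds on the distance, but no rate. Second, the necessary horizon can be exponential in the description of the model, so a coordinate-by-coordinate method is too slow even for two hidden states.

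Both difficulties concern *beliefs*, the posterior distributions of the hidden state. Further observations stop helping a test once the beliefs under the two hypotheses predict the same future. Exponential rates for such merging are known under conditions on the transitions or the emissions, and an arbitrary input need not satisfy them. This leads to the following question:

*Does every finite HMM forget its prior at an exponential rate that can be bounded from its description? If so, how efficiently can two HMMs be compared over an infinite horizon?*

**Our Contributions.** We answer the first question affirmatively and use the answer to resolve two problems left open by Kiefer (2018). Table 1 compares our results with the best earlier ones known to us.

- We prove exponential forgetting for every finite HMM, with an explicit rate (Theorem 1). Window predictors and entropy-rate estimates therefore converge exponentially (Corollary 2).
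- We show that the infinite-horizon distance can be approximated in polynomial space, with the accuracy given in binary (Theorem 2). This answers Kiefer's first question.
- We give a deterministic polynomial-time scheme for every fixed number of states (Theorem 3). Unless FPT = W[1], the degree of the polynomial must grow with the number of states (Theorem 4).
- We prove that the non-strict threshold problem is undecidable (Theorem 5). This answers Kiefer's second question.

**Table 1: Comparison With Existing Results.** Here $\Delta_n$ is the distance on $n$ symbols and $\Delta$ is the distance on infinite sequences.

| Problem | Existing result | Our result |
|---|---|---|
| Rate of $\Delta_n\to\Delta$ | Exponential in special cases, such as $\Delta=1$ | Exponential for every HMM |
| Approximating $\Delta$ | PSPACE for terminating models, computable in general | PSPACE in general |
| Fixed number $d$ of states | No polynomial bound | Time $(L/\varepsilon)^{O(d^2)}$ |
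| Hardness of approximation | #P-hard at exponentially small error | NP-hard and W[1]-hard at every constant error below $1/2$ |
| Comparison with a rational $\vartheta$ | $\Delta>\vartheta$ is undecidable | $\Delta\ge\vartheta$ is also undecidable |
| Entropy-rate estimates | Exponential under positivity or path-mergeability | Exponential for every stationary HMM |

## 2 RELATED WORKS

**Distances between HMMs.** Both $\Delta=0$ (Tzeng, 1992) and $\Delta=1$ (Chen and Kiefer, 2014) can be decided in polynomial time. When $\Delta=1$, Kiefer and Sistla (2016) construct tests with exponentially decaying error. Computing the distance is NP-hard (Lyngsø and Pedersen, 2002; Cortes et al., 2007). Kiefer (2018) studied models that terminate almost surely. He proved that approximation is #P-hard and in PSPACE, and that the strict threshold problem is undecidable. His upper bound truncates words by their length, which has no counterpart for models that run forever.

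**Forgetting in HMMs.** Predictions merge asymptotically under absolute continuity (Blackwell and Dubins, 1962). Sharan et al. (2018) give an inverse-polynomial bound on the average error of window predictors, uniformly over all models with $d$ states. Exponential rates have been proved under positivity or mixing (Birch, 1962; Atar and Zeitouni, 1997), path-mergeability (Travers, 2014), and observability (Golowich et al., 2022). Like these rates, ours depends on the model.

Exterior products appear in the filter analysis of Atar and Zeitouni. We take from Benoist et al. (2019), who study quantum trajectories under a purification condition, the idea of upgrading convergence to exponential convergence through a submultiplicative sum of exterior products. We apply it to the observable representation used in spectral learning (Hsu et al., 2012), where we show that no condition is needed.

**Covering and compression.** Covering numbers of belief spaces control the cost of approximate planning (Lee et al., 2007). Deterministic TV algorithms compress likelihood ratios (Feng et al., 2024) or likelihood vectors (Fu, 2026), at a cost polynomial in the sequence length. We need exponentially small compression error. To obtain it we match moments inside each cell of a cover, following the recombination method of Litterer and Lyons (2012).

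## 3 PRELIMINARIES

**Hidden Markov Models:** An HMM with $d$ states and finite alphabet $\Sigma$ is a family of nonnegative $d\times d$ matrices $(M_o)_{o\in\Sigma}$ whose sum is row-stochastic. The entry $M_o(i,j)$ is the probability of emitting $o$ and moving to state $j$ from state $i$. For a word $w=o_1\cdots o_n$, write $M_w=M_{o_1}\cdots M_{o_n}$.

Let $\mathcal B$ be the set of probability row vectors on the states. Each $b\in\mathcal B$ defines a law $P_b$ on $\Sigma^{\mathbb N}$, under which the prefix $w$ has probability $P_b(w)=bM_w\mathbf 1$. We write $P_i$ for the law started in state $i$. If $P_b(w)>0$, the conditional law of the symbols following $w$ is denoted by $P_b^w$. It is the law started from the updated belief $bM_w/P_b(w)$.

**The Distance Problem:** By taking a disjoint union, we regard two HMMs as one HMM with two initial beliefs $b_1,b_2$. Thus $d$ counts the states of both. Define
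$$\Delta=\mathrm{TV}(P_{b_1},P_{b_2}),\qquad \Delta_n=\frac12\sum_{|w|=n}|P_{b_1}(w)-P_{b_2}(w)|,$$
where $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The sequence $\Delta_n$ is nondecreasing and at most $\Delta$. In algorithmic statements, all entries are rational, $L\ge d$ is the bit length of the input, and $0<\varepsilon\le1/2$.

A *terminating* model stops almost surely and so generates a finite word. It becomes an HMM in the above sense by emitting a padding symbol forever after it stops.

**Observable Representation:** Let $U=\operatorname{span}\{M_u\mathbf 1:u\in\Sigma^*\}$ and $r=\dim U$. The spans generated by words of length at most $k$ increase strictly with $k$ until they equal $U$. Hence there are words $u_1,\dots,u_r$ of length less than $d$ whose vectors $M_{u_l}\mathbf 1$ form a basis of $U$. Choose states $i_1,\dots,i_r$ for which the first of the matrices
$$F=\big(P_{i_k}(u_l)\big)_{k,l},\qquad F_w=\big(P_{i_k}(wu_l)\big)_{k,l}$$
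is invertible. Let $\kappa$ be the sum of the absolute values of the $2\times2$ minors of $F^{-1}$. If $r=1$, set $\kappa=1$. These choices exist for every HMM.

**Other Notations:** For a matrix $A$, let $\mu(A)$ be the largest absolute value of a $2\times2$ minor. A summand with a zero probability factor is zero, even if it contains an undefined conditional law. Entropies use natural logarithms.

## 4 ANALYSIS OVERVIEW

In this section we state the forgetting theorem and explain how it bounds the horizon. Proofs are in Appendix A.

**Forgetting of Predictions:** Beliefs themselves need not merge. For example, the state may never move and never affect the emissions. We therefore compare beliefs through the futures that they predict.

**Theorem 1 (Exponential forgetting).** *For any finite HMM, put*
$$\tau=9d^9\kappa^2,\qquad \rho(n)=2d\kappa\,2^{-n/\tau}.$$
*Then for all $b,b'\in\mathcal B$ and $n\ge0$,*
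$$\sum_{|w|=n}\sqrt{P_b(w)\,P_{b'}(w)\,\mathrm{TV}(P_b^w,P_{b'}^w)}\ \le\ \rho(n).$$
*For a rational HMM, $\kappa\le d^{2d+2}\,2^{2d^2L}$.*

**Remark 1.** The distance inside the sum concerns the entire infinite future. The hidden chain may be reducible or periodic, and the two priors may have disjoint supports.

### 4.1 The Analysis In a Nutshell

For $r\ge2$ we study the potential
$$f(n)=\sum_{|w|=n}\sqrt{\mu(F_w)},$$
which measures how far the matrices $F_w$ are from rank one. In step 1, linear algebra shows that $f$ controls the prediction error and is submultiplicative up to a constant.

**Lemma 1.** *For all $n,n'\ge0$, we have $f(n)\le d$ and $f(n+n')\le\sqrt\kappa\,f(n)f(n')$. Moreover, for all $b,b'$ and $w$,*
$$P_b(w)P_{b'}(w)\,\mathrm{TV}(P_b^w,P_{b'}^w)\le\kappa^2\mu(F_w).$$

In step 2, we use that $F_w$ looks fewer than $d$ symbols ahead. If $f(n)$ is large, the next $d$ symbols reduce the Hellinger affinity between the laws of some two starting states. Affinities lie in $[0,1]$, so this cannot happen at every time.

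**Lemma 2.** *There is an integer $1\le n_0\le\tau$ with $f(n_0)\le 1/(2\sqrt\kappa)$.*

In step 3, the two lemmas show that $f$ halves every $n_0$ symbols. This gives Theorem 1 and the following bound on the horizon.

**Corollary 1 (Effective horizon).** *For all $n$, $0\le\Delta-\Delta_n\le\rho(n)$. For a rational HMM, one can compute in polynomial time an integer $\ell=O(d^2L+\log\log(4/\varepsilon))$ such that $N=2^\ell$ satisfies $\Delta-\Delta_N\le\varepsilon/4$.*

### 4.2 Why Must the Horizon Be So Long?

**Example 1.** Take two absorbing states that emit independent bits with means $1/2\pm\beta$. The empty word and the word $1$ give $\kappa=1/(2\beta)$. Here $\Delta=1$, while $\Delta_n=O(\beta\sqrt n)$ by Pinsker's inequality. Thus the exponent $2$ of $\kappa$ in $\tau$ cannot be reduced.

**Example 2.** Let both models emit fair bits until the first run of $k$ ones. Afterwards, one emits only zeros and the other only ones. Then $d=2k+2$ and $\Delta=1$, but $\Delta_n\le n2^{-k}$. An exponential horizon is therefore necessary even when all probabilities lie in $\{0,1/2,1\}$.

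## 5 APPLICATIONS

In this section we derive the algorithms, show their limits, and apply Theorem 1 to prediction.

### 5.1 Approximating the Distance

**Theorem 2 (Polynomial space).** *Given a rational HMM, two initial beliefs and $\varepsilon$ in binary, a rational number within $\varepsilon$ of $\Delta$ can be computed in polynomial space. This problem reduces in polynomial time to its special case for terminating models.*

**Theorem 3 (Fixed number of states).** *A deterministic algorithm computes $\Delta$ to additive error $\varepsilon$ in time $(L/\varepsilon)^{O(d^2)}$.*

**Compression Induced by Covering.** The algorithm of Theorem 3 represents all words of a given length by a short list of matrices, and then repeatedly doubles the length. After normalization, $M_w$ is the posterior of the first and last hidden states given $w$, under a uniform prior. We cover this space of beliefs by cells in which each coordinate varies by at most a factor of two. Errors are measured as follows.

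**Definition 1.** A *family* is a finite multiset $\mathcal G$ of nonnegative $d\times d$ matrices with $\sum_{G\in\mathcal G}G\mathbf 1\le\mathbf 1$. The product $\mathcal G\mathcal H$ is the family of all products $GH$. Fix an integer $T\ge1$, and put
$$k_t(p,q)=p^{1/2+\mathrm it}\,q^{1/2-\mathrm it},$$
with value zero if $pq=0$. A *test* is a function $\varphi(G)=k_t(xGa,\,yGa)$, where $|t|\le T$ and the nonnegative vectors $x,y,a$ satisfy $\|x\|_1+\|y\|_1\le1$ and $\|a\|_1\le1$. Define
$$\operatorname{dist}(\mathcal G,\mathcal H)=\sup_\varphi\Big|\sum_{G\in\mathcal G}\varphi(G)-\sum_{H\in\mathcal H}\varphi(H)\Big|.$$

**Lemma 3 (Stability).** $\operatorname{dist}(\mathcal G\mathcal G,\mathcal H\mathcal H)\le(d+1)\operatorname{dist}(\mathcal G,\mathcal H)$.

**Lemma 4 (Compression).** *Given a rational family $\mathcal G$ and an integer $m\ge1$, one can compute a family $\mathcal H$ with $\operatorname{dist}(\mathcal G,\mathcal H)\le2^{-m}$. It has at most $K=(m+T+d)^{O(d^2)}$ matrices, whose entries have $O(m+\log(KT))$ bits. The running time is polynomial in $K$ and the bit length of $\mathcal G$.*

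The size $K$ depends on the number of bits of accuracy. We can therefore afford the error growth in Lemma 3 over all $\ell$ doublings. Proofs are in Appendix B.

### 5.2 Limits of Computation

**Theorem 4 (Hardness at constant accuracy).** *Given a terminating instance and $s\ge2$ in unary, it is NP-hard to distinguish $\Delta\le2^{-s}$ from $\Delta\ge1-2^{-s}$. For each fixed $s\ge2$, the problem is NP-hard and is W[1]-hard with parameter $d$.*

**Remark 2.** The exact cases $\Delta=0$ and $\Delta=1$ are decidable in polynomial time. Theorem 4 shows that neither test can be made robust to an exponentially small gap, unless P = NP.

**Theorem 5 (Non-strict threshold).** *Given a rational instance and a rational $\vartheta$, it is undecidable whether $\Delta\ge\vartheta$. This holds even for terminating models.*

For the strict problem, a witness word must increase the distance above a known value. Here it must decrease the distance. We achieve this by summing absolute values over an arithmetic progression, which produces a one-sided quadratic function. Proofs are in Appendix C.

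### 5.3 Prediction with Short Memory

**Corollary 2.** *Let $Y\sim P_b$ for any finite HMM, and let $\nu$ be the uniform belief.*

*(a) For all $t,n\ge0$, the prediction from the last $n$ symbols satisfies*
$$\mathbb E\,\mathrm{TV}\big(P_b^{Y_{1:t+n}},\,P_\nu^{Y_{t+1:t+n}}\big)\le\sqrt d\,\rho(n).$$

*(b) If $b$ is stationary and $h$ is the entropy rate of $Y$, then*
$$0\le H(Y_{n+1}\mid Y_{1:n})-h\le\sqrt{2d|\Sigma|}\,\rho(n).$$

Part (b) removes the structural hypotheses of Birch (1962) and Travers (2014). The proof is in Appendix A.

## A THE FORGETTING ANALYSIS

**Proof of Lemma 1.** Write $I=(i_1,\dots,i_r)$. Any $a\in U$ has an expansion $a=\sum_l c_lM_{u_l}\mathbf 1$, and restricting it to $I$ gives $a_I=Fc$. Hence, for every row vector $z$,
$$za=(zM_{u_l}\mathbf 1)_l\;F^{-1}a_I. \tag{1}$$
The space $U$ is invariant under every $M_o$. Applying (1) with $z=e_{i_k}M_v$ and $a=M_wM_{u_l}\mathbf 1$ gives
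$$F_{vw}=F_vF^{-1}F_w. \tag{2}$$
By the Cauchy–Binet formula and the definition of $\kappa$, matrices of compatible sizes satisfy
$$\mu(AF^{-1}C)\le\kappa\,\mu(A)\mu(C). \tag{3}$$
Apply (3) to (2), take square roots, and sum over $v$ and $w$. This proves $f(n+n')\le\sqrt\kappa f(n)f(n')$.

A minor of $F_w$ on the rows of states $i,j$ is a difference of two numbers in $[0,P_i(w)P_j(w)]$. Therefore $\sqrt{\mu(F_w)}\le\sum_iP_i(w)$, and $f(n)\le d$.

For the last claim, fix an event $E$ and let $a_E=(P_i(E))_i$. If $E$ is a finite union of cylinders, then $a_E\in U$. Such unions approximate every event under the finite measure $\sum_iP_i$, and $U$ is closed. Hence $a_E\in U$ for every $E$. Two applications of (1) give
$$\begin{pmatrix}bM_wa_E&bM_w\mathbf 1\\ b'M_wa_E&b'M_w\mathbf 1\end{pmatrix}=XF^{-1}F_wF^{-1}Z.$$
Here $X$ has rows $(P_b(u_l))_l$ and $(P_{b'}(u_l))_l$, and $Z$ has columns $(a_E)_I$ and $\mathbf 1$. Their entries lie in $[0,1]$, so $\mu(X),\mu(Z)\le1$. The determinant of the left side is
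$$P_b(w)P_{b'}(w)\big(P_b^w(E)-P_{b'}^w(E)\big).$$
By two applications of (3), its absolute value is at most $\kappa^2\mu(F_w)$. Take the supremum over $E$. ∎

**Proof of Lemma 2.** First, (3) with $A=C=F$ gives $\mu(F)\le\kappa\mu(F)^2$. Since $0<\mu(F)\le1$, we have $\kappa\ge1$.

For each of the $R=\binom r2\le d^2/2$ pairs $\{i,j\}\subset I$, define
$$A_n^{ij}=\sum_{|w|=n}\sqrt{P_i(w)P_j(w)},\qquad \eta_w^{ij}=1-\sum_{|u|=d}\sqrt{P_i^w(u)P_j^w(u)}.$$
Both quantities lie in $[0,1]$, and
$$\sum_{|w|=n}\sqrt{P_i(w)P_j(w)}\;\eta_w^{ij}=A_n^{ij}-A_{n+d}^{ij}. \tag{4}$$

Fix $w$ with $P_i(w)P_j(w)>0$, and put $p=P_i^w$ and $q=P_j^w$. The TV distance between their first $d$ symbols is at most $\sqrt{2\eta_w^{ij}}$. For words $u,v$ of length less than $d$, it follows that
$$|p(u)q(v)-p(v)q(u)|\le|p(u)-q(u)|+|p(v)-q(v)|\le\sqrt{8\eta_w^{ij}}.$$
Every minor of $F_w$ on these two rows is $P_i(w)P_j(w)$ times such an expression. If $P_i(w)P_j(w)=0$, these minors vanish. Hölder's inequality and (4) now give
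$$f(n)\le\sum_{\{i,j\}}\sum_{|w|=n}\sqrt{P_i(w)P_j(w)}\,(8\eta_w^{ij})^{1/4}\le R^{3/4}\Big(8\sum_{\{i,j\}}(A_n^{ij}-A_{n+d}^{ij})\Big)^{1/4}.$$

Let $k=\lceil8d^8\kappa^2\rceil\le9d^8\kappa^2$. Over $n=d,2d,\dots,kd$, the last sum telescopes to a total of at most $R$. It is therefore at most $R/k$ at one of these times $n_0$. We have $n_0\le kd\le\tau$ and
$$f(n_0)\le R\,(8/k)^{1/4}\le\frac1{2\sqrt\kappa}.\qquad∎$$

**Proof of Theorem 1.** If $r=1$, then $U=\operatorname{span}\{\mathbf 1\}$. All beliefs generate the same law, and the sum is zero.

Otherwise, Lemmas 1 and 2 give $f(n+n_0)\le f(n)/2$. Hence
$$f(n)\le d\,2^{-\lfloor n/n_0\rfloor}\le2d\,2^{-n/\tau}.$$
By Lemma 1, the sum in the theorem is at most $\kappa f(n)\le\rho(n)$.

For a rational HMM, let $B\le2^L$ be a common denominator of the entries. The entries of $F$ are integer multiples of $B^{-d}$, so $|\det F|\ge B^{-d^2}$. Each cofactor has absolute value at most $(r-1)!$. The absolute entries of $F^{-1}$ therefore sum to at most $d^{d+1}B^{d^2}$, and $\kappa$ is at most the square of this bound. ∎

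**Proof of Corollary 1.** Let $\|\cdot\|$ be the total mass norm of a signed measure. For probability laws $P,Q$ and numbers $p,q\ge0$,
$$\tfrac12\|pP-qQ\|\le\tfrac12|p-q|+\min(p,q)\,\mathrm{TV}(P,Q).$$
The last term is at most $\sqrt{pq\,\mathrm{TV}(P,Q)}$. Apply this on each cylinder of length $n$, with $p=P_{b_1}(w)$ and $q=P_{b_2}(w)$. Summing gives $\Delta\le\Delta_n+\rho(n)$.

It suffices to take $N\ge\tau\log_2(8d\kappa/\varepsilon)$. This expression is increasing in $\kappa$, so we may substitute the explicit bound of Theorem 1. ∎

**Proof of Corollary 2.** (a) Condition on $Y_{1:t}$, and let $b'$ be the resulting belief. Since $P_{b'}(w)\le dP_\nu(w)$,
$$P_{b'}(w)\,\mathrm{TV}(P_{b'}^w,P_\nu^w)\le\sqrt{d\,P_{b'}(w)P_\nu(w)\,\mathrm{TV}(P_{b'}^w,P_\nu^w)}.$$
Sum over $|w|=n$ and apply Theorem 1.

(b) Let $S_t$ be the state after $t$ symbols. By stationarity, $H(Y_{n+1}\mid Y_{1:n})$ decreases to $h$. The Markov property also gives
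$$H(Y_{t+n+1}\mid Y_{1:t+n})\ge H(Y_{t+n+1}\mid Y_{1:t+n},S_t)=H(Y_{n+1}\mid Y_{1:n},S_0).$$
Thus $h\ge H(Y_{n+1}\mid Y_{1:n},S_0)$.

The elementary inequality $|x\ln x-y\ln y|\le\sqrt{|x-y|}$ on $[0,1]$ implies $|H(p)-H(q)|\le\sqrt{2|\Sigma|\,\mathrm{TV}(p,q)}$ for distributions on $\Sigma$. Consequently,
$$H(Y_{n+1}\mid Y_{1:n})-h\le\sum_i\sum_{|w|=n}b(i)P_i(w)\sqrt{2|\Sigma|\,\mathrm{TV}(P_i^w,P_b^w)}.$$
Now use $b(i)P_i(w)\le\sqrt{b(i)}\sqrt{P_i(w)P_b(w)}$, Theorem 1, and $\sum_i\sqrt{b(i)}\le\sqrt d$. ∎

## B APPROXIMATION UNDER COVERING

We use the following published result.

**Theorem (Kiefer, 2018).** *Given a rational terminating model, two initial distributions and $\varepsilon>0$ in binary, one can compute in polynomial space a rational number within $\varepsilon$ of the TV distance between the two distributions on finite words.*

**Proof of Theorem 2.** Take $N$ from Corollary 1 and set $\theta=\varepsilon/(4N)$. This number has polynomial bit length. Modify the HMM so that, before each emission, it stops with probability $\theta$. The finite word $w$ then has probability $\theta(1-\theta)^{|w|}P_b(w)$, so the new distance is
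$$\Delta'=\sum_{n\ge0}\theta(1-\theta)^n\Delta_n.$$
Since $\Delta_n$ is nondecreasing,
$$\Delta\ge\Delta'\ge(1-\theta)^N\Delta_N\ge\Delta_N-\theta N\ge\Delta-\varepsilon/2.$$
Apply Kiefer's theorem to the modified model with accuracy $\varepsilon/2$. ∎

**Proof of Lemma 3.** We use the homogeneity $k_t(cp,cq)=c\,k_t(p,q)$ for $c\ge0$. Fix a test $\varphi$ with vectors $x,y,a$, and a family $\mathcal C$.

For $C\in\mathcal C$, the map $G\mapsto\varphi(GC)$ is a test multiplied by $\|Ca\|_1$. These factors sum to at most $d$. Likewise, $G\mapsto\varphi(CG)$ is a test multiplied by $\|xC\|_1+\|yC\|_1$, and these factors sum to at most $1$. Therefore
$$\operatorname{dist}(\mathcal G\mathcal G,\mathcal H\mathcal H)\le\operatorname{dist}(\mathcal G\mathcal G,\mathcal H\mathcal G)+\operatorname{dist}(\mathcal H\mathcal G,\mathcal H\mathcal H)\le(d+1)\operatorname{dist}(\mathcal G,\mathcal H).\qquad∎$$

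**Proof of Lemma 4.** The map $u\mapsto u^{1\pm2\mathrm it}$ is $(1+2T)$-Lipschitz on $[0,1]$. Suppose that $G,G'$ have entries in $[0,1]$ and differ entrywise by at most $\delta$. Then $xGa$ and $yGa$ lie in $[0,1]$ and change by at most $\delta$, so every test satisfies
$$|\varphi(G)-\varphi(G')|\le6T\sqrt\delta. \tag{5}$$
Set
$$J=2m+2\lceil\log_2(18dT)\rceil,\qquad D=m+5T+\lceil\log_2(12d)\rceil,\qquad K=\big((J+1)(D+1)\big)^{d^2}.$$

*Step 1: covering.* Discard zero matrices. Write each remaining matrix as $G=\omega_G\hat G$, where $\omega_G$ is the sum of its entries. Then $\sum_G\omega_G\le d$ and $\varphi(G)=\omega_G\varphi(\hat G)$.

Replace by zero every entry of $\hat G$ that is at most $2^{-J}$, and keep the name $\hat G$ for the result. By (5), each test sum changes by at most $6dT2^{-J/2}\le2^{-m}/3$.

Each entry is now zero or lies in one of the intervals $(2^{-j-1},2^{-j}]$ with $0\le j<J$. These choices define at most $(J+1)^{d^2}$ cells.

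*Step 2: polynomial approximation in a cell.* Let $C$ be the matrix of midpoints of a cell, with zeros in its zero coordinates. A matrix in the cell has the form $C+E$ with $|E|\le C/3$ entrywise.

Fix a test and put $p=xCa$ and $q=yCa$, both in $[0,1]$. If $pq=0$, the test vanishes on the cell. Otherwise $\alpha=xEa/p$ and $\beta=yEa/q$ are linear in $E$. They have absolute value at most $1/3$, because $x,y,a$ are nonnegative. We have
$$\varphi(C+E)=k_t(p,q)\,g(1),\qquad g(\zeta)=(1+\zeta\alpha)^{1/2+\mathrm it}(1+\zeta\beta)^{1/2-\mathrm it}.$$

On the complex disk $|\zeta|\le2$, both bases have positive real part and modulus at most $5/3$. Hence $g$ is analytic there, with $|g|\le2e^{\pi T}$. By Cauchy's estimate, its Taylor polynomial of degree $D$ approximates $g(1)$ within $2e^{\pi T}2^{-D}$. The coefficient of $\zeta^n$ is a homogeneous polynomial of degree $n$ in $E$. Thus, throughout the cell, $\varphi$ is within $2e^{\pi T}2^{-D}$ of a polynomial of degree at most $D$ in the matrix entries.

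*Step 3: moment matching.* In each cell, find weights $\omega'_G\ge0$ such that
$$\sum_G\omega'_G\,\psi(\hat G)=\sum_G\omega_G\,\psi(\hat G)$$
for every monomial $\psi$ of degree at most $D$. This system is feasible and has at most $(D+1)^{d^2}$ equations. Linear programming finds a basic feasible solution in polynomial time, and such a solution has at most that many nonzero weights.

At most $K$ matrices $\omega'_G\hat G$ remain. Matching the constant monomial preserves the total weight. Matching the linear monomials preserves the sum of the matrices, so they still form a family. By Step 2 and $e^\pi<32$, each test sum changes by at most
$$2d\cdot2e^{\pi T}2^{-D}\le2^{-m}/3.$$

*Step 4: rounding.* Round every entry of the remaining matrices down to a multiple of $2^{-J'}$, where $J'=2m+2\lceil\log_2(18KT)\rceil$. The result is a family. By (5), each test sum changes by at most $6KT2^{-J'/2}\le2^{-m}/3$.

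The three errors add up to at most $2^{-m}$. The algorithm uses only rational arithmetic on numbers whose length is polynomial in $K$ and the input length. ∎

**Proof of Theorem 3.** Take $\ell$ and $N=2^\ell$ from Corollary 1. Set $T=\lceil4/\varepsilon\rceil$, and let $m$ be the least integer with $2d(d+2)^\ell2^{-m}\le\varepsilon/4$.

Let $\mathcal G_0$ be the compression of $\{M_o\}_{o\in\Sigma}$, and let $\mathcal G_{j+1}$ be the compression of $\mathcal G_j\mathcal G_j$. The algorithm returns $1-W(\mathcal G_\ell)$, where
$$W(\mathcal G)=\sum_{G\in\mathcal G}\min(b_1G\mathbf 1,\ b_2G\mathbf 1).$$

Let $\mathcal M_j=\{M_w:|w|=2^j\}$, counted with multiplicity. Then $W(\mathcal M_\ell)=1-\Delta_N$. Lemmas 3 and 4 give, by induction,
$$\operatorname{dist}(\mathcal G_j,\mathcal M_j)\le(d+2)^j2^{-m}.$$

Let $t$ have the Cauchy density $1/(2\pi(t^2+1/4))$. Its characteristic function is $e^{-|u|/2}$, so
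$$\mathbb E\,k_t(p,q)=\sqrt{pq}\,e^{-|\ln(p/q)|/2}=\min(p,q).$$
The outer equality also holds when $pq=0$. Hence $W(\mathcal G)=\mathbb E\sum_Gk_t(b_1G\mathbf 1,b_2G\mathbf 1)$.

For any family, the sum inside this expectation has modulus at most $1$ by Cauchy–Schwarz. For $|t|\le T$, it equals $2d$ times the sum of the test with $x=b_1/2$, $y=b_2/2$ and $a=\mathbf 1/d$. Finally, $\Pr(|t|>T)\le1/(\pi T)$. Therefore
$$|W(\mathcal G_\ell)-W(\mathcal M_\ell)|\le2d(d+2)^\ell2^{-m}+\frac2{\pi T}\le\frac\varepsilon2.$$
Together with $\Delta-\Delta_N\le\varepsilon/4$, this proves correctness.

The numbers $\ell,m,T$ are polynomial in $L/\varepsilon$, so $K=(L/\varepsilon)^{O(d^2)}$. After the first call, each compression receives at most $K^2$ matrices with entries of $O(m+\log(KT))$ bits. This gives the stated running time. ∎

## C LOWER BOUNDS

**Proof of Theorem 4.** We reduce from $k$-Clique, which is NP-hard and is W[1]-hard with parameter $k$ (Downey and Fellows, 1995). Let the graph have vertices $1,\dots,V$ and no loops. Let $E\ne\emptyset$ be its set of ordered adjacent pairs, and assume $3\le k\le V$. Put
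$$m=k(k-1)(k-2),\qquad q=|E|^{-\binom k2},\qquad \lambda=\frac{q\,2^{-3s}}{12m},\qquad \theta=\frac{q\lambda^V2^{-s}}{24}.$$

Both models run independent rounds of the following form.

1. Draw a hidden ordered triple $(i,j,j')$ of distinct elements of $\{1,\dots,k\}$ uniformly. Set a hidden bit $Z=1$.
2. For each pair $a<c$ in $\{1,\dots,k\}$, in a fixed order, emit an independent uniform element $(v_{ac},v_{ca})$ of $E$. At the pair $\{i,j\}$, set $Z=0$ with probability $1-\lambda^{v_{ij}}$. At the pair $\{i,j'\}$, set $Z=0$ with probability $1-\lambda^{V-v_{ij'}}$.
3. Emit a binary flag. It equals $1$ with probability $Z/2$ in the first model, and with probability $Z/2+\lambda^V/2$ in the second.
4. Stop with probability $\theta$. Otherwise emit a separator and begin a new round.

The state stores the model, the triple, the position in the round and $Z$. Thus $d=O(k^5)$, and the instance can be built in time polynomial in $V$ and $s$. The number of rounds is independent of their contents and has mean $1/\theta$ under both models.

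Let $v$ be the list emitted in step 2. It is independent of the hidden triple, so at step 3,
$$\alpha(v):=\Pr(Z=1\mid v)=\frac1m\sum_{(i,j,j')}\lambda^{V+v_{ij}-v_{ij'}}.$$
Call $v$ *consistent* if, for each $i$, the vertex $v_{ij}$ does not depend on $j$. A consistent list exists exactly when the graph has a $k$-clique. Consistent lists have $\alpha(v)=\lambda^V$. Any other list has a triple with $v_{ij}<v_{ij'}$, and hence $\alpha(v)\ge\lambda^{V-1}/m$.

*Suppose there is no clique.* The KL divergence of a round of the second model from a round of the first is at most the corresponding $\chi^2$-divergence, which is
$$\mathbb E_v\,\frac{(\lambda^V/2)^2}{(\alpha(v)/2)(1-\alpha(v)/2)}\le m\lambda^{V+1}.$$
The total KL divergence is therefore at most $m\lambda^{V+1}/\theta$. Pinsker's inequality gives
$$\Delta^2\le\frac{m\lambda^{V+1}}{2\theta}=2^{-2s}.$$

*Suppose there is a clique.* A fixed consistent list followed by flag $1$ has probability $q\lambda^V/2$ in the first model and $q\lambda^V$ in the second. The Hellinger affinity $A$ of one round therefore satisfies
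$$1-A\ge\tfrac12q\lambda^V(1-2^{-1/2})^2\ge q\lambda^V/24.$$
Since $1-\Delta$ is at most the affinity of the complete laws,
$$1-\Delta\le\sum_{n\ge1}\theta(1-\theta)^{n-1}A^n\le\frac\theta{1-A}\le2^{-s}.\qquad∎$$

**Proof of Theorem 5.** An *integer series* is a function of words of the form $\phi(w)=\alpha A_w\beta$, with integer matrices and vectors. Direct sums and Kronecker products show that integer series are effectively closed under sums and pointwise products.

It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than a given rational cutpoint (Paz, 1971). Subtracting from the cutpoint and clearing denominators, we see that it is undecidable whether a given integer series $\phi$ is nonnegative on all words.

The empty word can be checked separately, and its indicator is an integer series. We may therefore assume that $\phi$ vanishes on the empty word. After doubling, all values of $\phi$ are even. Compute an integer $D\ge2$ with $|\phi(w)|\le D^{|w|}$ for all $w$.

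*Step 1: a one-sided quadratic.* Let $\Gamma=\Sigma\times\{0,\dots,D-1\}$. A word of length $n$ over $\Gamma$ is a pair $(w,u)$, where $u$ is the base-$D$ expansion of a number $\operatorname{val}(u)\in\{0,\dots,D^n-1\}$. The function
$$g(w,u)=\phi(w)-\operatorname{val}(u)$$
is an integer series. For every integer $X\le D^n$,
$$\sum_{j=0}^{D^n-1}|X-j|=\frac{D^n(D^n-1)}2-D^nX+X(X+1)\,\mathbb 1\{X\ge0\}.$$
For $|w|=n$, define
$$Q(w)=\frac{D^n(D^n-1)}2-D^n\phi(w)+\phi(w)(\phi(w)+1).$$
A negative even integer $X$ has $X(X+1)>0$. It follows that
$$\sum_u|g(w,u)|\le Q(w),\qquad\text{with equality exactly when }\phi(w)\ge0. \tag{6}$$

The function $2Q$ is an integer series, say $2Q(w)=\alpha'A'_w\beta'$. For every rational $c>0$ below a computable bound, the sum
$$S=\sum_wc^{|w|}Q(w)=\tfrac12\,\alpha'\Big(\mathrm{Id}-c\sum_oA'_o\Big)^{-1}\beta'$$
converges absolutely and is a computable rational number.

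*Step 2: realization by two HMMs.* Write $g(v)=\alpha A_v\beta$ with $\alpha\ne0$, now for words $v$ over $\Gamma$. Put $B=\max(1,\|\beta\|_\infty)$. Choose $c$ as in Step 1, and small enough that $c'=2|\Gamma|c$ satisfies $c'\sum_j|A_a(i,j)|\le1$ for all $a$ and $i$.

Take states $(i,\sigma)$ with $\sigma=\pm1$, together with a neutral state. In each of these states the model does one of the following, each with probability $1/2$.

- It emits a uniform letter $a\in\Gamma$. From $(i,\sigma)$ it moves to $(j,\sigma\operatorname{sgn}A_a(i,j))$ with probability $c'|A_a(i,j)|$, and to the neutral state with the remaining probability. The neutral state stays neutral.
- It emits a sign in $\{+1,-1\}$ and moves to a final state, where it stops. The sign has mean $\sigma\beta_i/B$ in state $(i,\sigma)$, and mean zero in the neutral state.

Let $b_1$ put mass $|\alpha_i|/\|\alpha\|_1$ on $(i,\operatorname{sgn}\alpha_i)$, and let $b_2$ use the opposite signs. Under either belief, the word before the final sign equals $v$ with probability $\frac12(2|\Gamma|)^{-|v|}$. Given $v$, the sign has mean
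$$\pm\frac{(c')^{|v|}g(v)}{B\|\alpha\|_1},$$
with $+$ for $b_1$ and $-$ for $b_2$. Two random signs with means $\pm z$ are at TV distance $|z|$. Therefore
$$\Delta=\frac1{2B\|\alpha\|_1}\sum_vc^{|v|}|g(v)|.$$

Set $\vartheta=S/(2B\|\alpha\|_1)$. By (6), $\Delta\le\vartheta$, with equality exactly when $\phi$ is nonnegative on all words. Deciding $\Delta\ge\vartheta$ would thus decide an undecidable problem. ∎

## D LIMITATIONS

Theorem 2 shows that the infinite-horizon and terminating approximation problems are equivalent in polynomial time. It does not close the gap between #P-hardness and PSPACE, which remains open for both.

Theorem 3 gives additive error. We do not know whether relative error can be achieved in polynomial time for fixed $d$ over an infinite horizon. Our lower bound also does not match the exponent $O(d^2)$.

The rate in Theorem 1 can be very slow, as Examples 1 and 2 show it must be. We have not optimized the factor $d^9$. For models that are known to mix quickly or to be well observable, the earlier specialized bounds can be much stronger.
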